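# THE SPARSITY LIMIT OF POLYNOMIAL-TIME CAUSAL INFERENCE BASED ON SUFFICIENT DIMENSION REDUCTION, UNDER PLANTED CLIQUE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing theory of causal inference by sparse sufficient dimension reduction requires the number $s$ of relevant covariates to be below $n^{1/4}$, while sparse linear models allow nearly $n^{1/2}$. We show that the exponent $1/4$ is a computational limit for uniformly valid inference. We consider polynomially many normal covariates, bounded outcomes and strict overlap. The propensity score and the outcome regressions are smooth multiple-index functions. Their directions are identified by moments of order at most two, with no lower bound on signal strength. Exhaustive search estimates the average treatment effect efficiently if $s\log n=o(n^{1/2})$, and a polynomial-time method does so if $s^2\log n=o(n^{1/2})$. Under the planted clique conjecture, no polynomial-time estimator is uniformly root-$n$ consistent when $s\ge n^\gamma$ and the dimension is at least $n^{2\gamma}$, for any $\gamma>1/4$. With moments of order $q\ge2$, the critical exponent is $1/(2q)$ under the bipartite planted clique conjecture. Under that conjecture, the best polynomial-time rate is $s^q/n$, up to a factor $n^{o(1)}$, when $n^{1/(2q)}\le s\le n^{1/(2q-1)}$ and the dimension is at least $s^2$.

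*MSC 2020 subject classifications:* Primary 62G20; secondary 62D20, 68Q17.

*Keywords and phrases:* Average treatment effect, Computational lower bound, Coverage condition, Multiple-index model, Planted clique, Principal Hessian directions.

## 1. Introduction

Doubly robust estimation of the average treatment effect (ATE) rests on estimates of the propensity score (PS) and the outcome regression (OR). Suppose that these functions follow linear or logistic models involving $s$ out of $p$ covariates. Then efficient inference is possible for $s$ almost as large as $n^{1/2}$ (Belloni et al., 2014; Farrell, 2015; Chernozhukov et al., 2018). Cai and Guo (2017), Bradic et al. (2019) and Liu et al. (2023) examined which sparsity conditions are needed in such models when computation is unrestricted.

Ma et al. (2019) replaced the parametric models by sparse multiple-index models with unknown links. For normal covariates, they recovered the indices from the least squares direction and the principal Hessian directions of Li (1992). Their coverage assumption says that these first and second moments span the whole index space. They obtained efficiency without selection consistency, and stressed that weak signals may be present. Their proof, however, needs $s\log(p\vee n)=o(n^{1/4})$. This condition comes from a supremum norm bound, so one might expect a better analysis to reach $n^{1/2}$.

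In this article we determine how far the condition can be relaxed when validity is required uniformly over strong and weak signals. We work with normal covariates, polynomial dimension, bounded outcomes, strict overlap, smooth links and a scale-free form of coverage. Without a limit on computation, $s\log n=o(n^{1/2})$ suffices, and coverage is not needed. In polynomial time, $s^2\log n=o(n^{1/2})$ suffices. Under the planted clique conjecture, the exponent $1/4$ cannot be raised when $p\ge s^2$, even if one asks only for root-$n$ consistency. The obstruction is already present with one index and known identity covariance.

One could also try to improve the method by using higher moments, which weakens the coverage assumption. Under the bipartite planted clique conjecture we find the exact price: coverage by moments of order $q$ gives the critical exponent $1/(2q)$. Without any coverage assumption, no positive exponent remains.

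Planted clique reductions entered statistics through Berthet and Rigollet (2013), and were developed by Ma and Wu (2015), Brennan et al. (2018) and Brennan and Bresler (2019). The closest reduction to ours is that of Brennan and Bresler (2020) for sparse phase retrieval and mixtures of regressions. It uses a partite conjecture and requires $s=o(n^{1/6})$, a range in which our problem is easy for $q=2$. For restricted classes of algorithms, Wang et al. (2019), Damian et al. (2024) and Chen et al. (2025) proved lower bounds for detecting or recovering a single index. Their results suggest the factor $s^q$. Ours concern a scalar functional and apply to every polynomial-time algorithm.

The main difficulty is to keep the covariates normal. A hidden confounder of amplitude $\theta$ shifts the ATE by order $\theta^2$. Planting it from a graph also distorts the covariate law at order $\theta^2$. Thus the distortion stops being negligible exactly when the shift starts to matter. We give two remedies. The first shows that computational indistinguishability extends analytically to a law that the reduction does not generate. The second cancels the distortion using higher moments of a bipartite graph.

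Section 2 defines the model. Section 3 gives the estimators and their properties. Section 4 states the lower bounds, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2. Sparse index models and the coverage condition

For a vector, matrix or tensor, $\|\cdot\|$ is the Euclidean norm of the entries, and $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are also entrywise. The spectral norm is $\|\cdot\|_{\rm op}$. For a function, $\|f\|_2^2=Ef(X)^2$. The Hermite polynomials are defined by $e^{xt-x^2/2}=\sum_jx^jH_j(t)/j!$. The constant $C$ may change from line to line.

We observe $n$ independent copies of $O=(X,D,Y)$, with covariates $X\in\mathbb R^p$, binary treatment $D$ and outcome $Y$. Put
$$\pi(x)=E(D\mid X=x),\qquad \tau_j(x)=E(Y\mid D=j,X=x),\qquad \tau=E\{\tau_1(X)-\tau_0(X)\}.$$
Under ignorability, $\tau$ is the ATE. Fix integers $r\ge1$, $m>r/2$ and $q\ge2$, and a constant $L\ge3$. Throughout, $r\le s\le p$, and $p$ is bounded by a fixed power of $n$.

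**(A1)** $X\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[1/L,L]$.

**(A2)** $0\le Y\le1$ and $1/L\le\pi(X)\le1-1/L$.

**(A3)** Each $f\in\{\pi,\tau_0,\tau_1\}$ has the form $g(B^\top x)$. Here $B^\top B=I_r$, and $B$ has at most $s$ nonzero rows. The partial derivatives of $g$ of orders $1,\dots,m$ are continuous and bounded by $L$. Both $g$ and $B$ may depend on $f$.

To state coverage, define the tensors
$$T_j(f)=\nabla_u^jEf(X+u)\big|_{u=0}.$$
Unfold $T_j(f)$ into a $p\times p^{j-1}$ matrix, and let $\Lambda(f)=(T_1(f),\dots,T_q(f))$.

**(A4)** For each $f\in\{\pi,\tau_0,\tau_1\}$ and all $w\in\mathbb R^p$,
$$E\{w^\top\nabla f(X)\}^2\le L\|\Lambda(f)^\top w\|^2.$$

With $\tilde f=f(X)-Ef(X)$, Stein's identity gives $E(\tilde fX)=\Sigma T_1$ and $E(\tilde fXX^\top)=\Sigma T_2\Sigma$. Hence for $q=2$ the columns of $\Lambda(f)$ span the space used by Ma et al. (2019). The minimal index space is the range of $E(\nabla f\nabla f^\top)$. So their coverage assumption holds for a given $f$ exactly when (A4) holds with some finite $L$. Assumption (A4) is unchanged when $f$ is replaced by $c_0+c_1f$ with $c_1\ne0$. It therefore places no lower bound on signal strength.

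Let $\mathcal P$ be the set of laws satisfying (A1)–(A3), and let $\mathcal P_q$ be the subset satisfying (A4). The lower bounds use only the smaller class $\mathcal P_q^0\subset\mathcal P_q$ in which $\Sigma=I$, $Y$ is binary, and all three functions depend on one common index.

## 3. Estimation of the average treatment effect

We first describe a regression procedure for a generic response $V\in[0,L]$. It uses two independent subsamples, each of size proportional to $n$.

*Step 1.* On the first subsample, compute the second moment matrix $\widehat\Sigma$ and the sample cumulants
$$\widehat\Gamma_j=\nabla_u^j\frac{\sum_iV_ie^{u^\top X_i}}{\sum_ie^{u^\top X_i}}\bigg|_{u=0},\qquad j=1,\dots,q.$$
For a large constant $C_0$ depending only on the model constants, compute the Dantzig selector (Candès and Tao, 2007)
$$\widehat T_j\in\arg\min\Big\{\|T\|_1:\ \|\widehat\Sigma^{\otimes j}T-\widehat\Gamma_j\|_\infty\le C_0\sqrt{\log n/n}\Big\}.\tag{1}$$
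Set $\widehat T_j=0$ if (1) is infeasible.

*Step 2.* Form $\widehat\Lambda=(\widehat T_1,\dots,\widehat T_q)$, and set all but its $s$ longest rows to zero. Let $\widehat B$ consist of $r$ leading left singular vectors of the result, supported on the retained rows.

*Step 3.* On the second subsample, regress $V$ on $\widehat B^\top X$ by least squares. Use piecewise polynomials of degree below $m$ on a partition of $[-\log n,\log n]^r$ into cubes with side of order $n^{-1/(2m+r)}$, extended by zero outside. Truncate the fit to $[-L,L]$.

Now split the data into halves, and cut one half into four equal parts. Apply the procedure to $V=D$ on the first two parts, and truncate the result to $[1/L,1-1/L]$ to obtain $\widehat\pi$. On the other two parts, obtain $\widehat\tau_1$ and $\widehat\tau_0$ from the responses $DY/\widehat\pi(X)$ and $(1-D)Y/\{1-\widehat\pi(X)\}$. We weight because $X$ need not be normal within a treatment arm. Insert the three estimates into
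$$\phi(O)=\frac{D\{Y-\tau_1(X)\}}{\pi(X)}-\frac{(1-D)\{Y-\tau_0(X)\}}{1-\pi(X)}+\tau_1(X)-\tau_0(X),$$
and average over the other half. Exchanging the halves and averaging the two results defines $\widehat\tau$. For fixed $q$ it is computable in polynomial time.

A second estimator $\widetilde\tau$ replaces Steps 1 and 2 by exhaustive search. Take a minimal $1/n$-net of the matrices $B$ allowed in (A3). Run Step 3 on the first subsample for every member of the net, and keep the fit with the smallest squared error on the second subsample.

**Theorem 1.** *(i) If $s^q\log n=o(n)$, then uniformly over $\mathcal P_q$,*
$$\widehat\tau=n^{-1}\sum_{i=1}^n\phi(O_i)+o_p(n^{-1/2})+O_p(s^q\log n/n).$$
*(ii) If $s\log n=o(n)$, then uniformly over $\mathcal P$,*
$$\widetilde\tau=n^{-1}\sum_{i=1}^n\phi(O_i)+o_p(n^{-1/2})+O_p(s\log n/n).$$

**Remark 1.** The variance of $\phi(O)$ is the bound of Hahn (1998). Following Ma et al. (2019), we call an estimator efficient when it attains this bound. Thus $\widehat\tau$ is efficient if $s^q\log n=o(n^{1/2})$, and $\widetilde\tau$ is efficient if $s\log n=o(n^{1/2})$.

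**Remark 2.** Condition (C3)(ii) of Ma et al. (2019) is displayed with a sum of three terms, one of which is $n^{1/4}$. Their bounds on the remainders $\varphi_{n3}$ and $\varphi_{n4}$ use $s\log(p\vee n)=o(n^{1/4})$ itself. This is the condition to which we compare our results.

## 4. Limits of inference in polynomial time

As is customary for reductions to continuous models, algorithms may use real arithmetic, elementary functions, constants depending on $n$, and uniform or normal random numbers. Two sequences of laws are *indistinguishable* if, for every polynomial-time test, the difference between the two acceptance probabilities tends to zero. In the following hypotheses, all sizes lie between fixed positive powers of $n$, and $\delta>0$ is arbitrary.

**(PC)** Let $k\le N^{1/2-\delta}$. The random graph on $N$ vertices with edge probability $1/2$ is indistinguishable from the same graph with a clique planted on $k$ uniformly chosen vertices.

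**(BPC)** Let $K\le R^{1/2-\delta}$ and $k\le N^{1/2-\delta}$. An $R\times N$ matrix of fair bits is indistinguishable from the same matrix with a uniformly chosen $K\times k$ submatrix set to one.

These are the planted clique conjecture and its bipartite version (Brennan and Bresler, 2020), both in the form with vanishing advantage. See Hirahara and Shimizu (2024) for equivalent forms of (PC).

**Theorem 2.** *Assume (PC). Suppose that $s\ge n^\gamma$ and $p\ge n^{2\gamma}$ for some $\gamma>1/4$. Then every polynomial-time estimator $\bar\tau$ satisfies, for every $c>0$,*
$$\sup_{P\in\mathcal P_2^0}P\big(|\bar\tau-\tau|>cn^{-1/2}\big)\to1.$$

For $s\asymp n^\gamma$ with $1/4<\gamma<1/2$ and $p\ge s^2$, an efficient estimator therefore exists, but under (PC) no polynomial-time estimator attains even its rate. The next theorem treats every order of coverage and measures the loss.

**Theorem 3.** *Assume (BPC). Let $q\ge2$ and $1/(2q)<\gamma\le1/(2q-1)$. Suppose that $s\ge n^\gamma$ and $p\ge n^{2\gamma}$. Then every polynomial-time estimator $\bar\tau$ satisfies, for every $\varepsilon>0$,*
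$$\sup_{P\in\mathcal P_q^0}P\big(|\bar\tau-\tau|>n^{q\gamma-1-\varepsilon}\big)\to1.$$

For $s\asymp n^\gamma$, the exponent $q\gamma-1$ matches Theorem 1(i). Taking $q$ large in Theorem 3 gives the following.

**Corollary 1.** *Assume (BPC). If $s\ge n^\gamma$ for some $\gamma>0$, then no polynomial-time estimator is uniformly root-$n$ consistent over $\mathcal P$.*

Let $P_0$ be the law under which $X\sim N(0,I)$, and $D$ and $Y$ are fair bits independent of $X$ and of each other. Honest intervals must be long even at this law, which has no confounding.

**Corollary 2.** *Under the assumptions of Theorem 2, let $I_n$ be a polynomial-time interval with $\liminf_n\inf_{P\in\mathcal P_2^0}P(\tau\in I_n)\ge1-\alpha$. Then for every $c>0$,*
$$\liminf_nP_0\big(|I_n|\ge cn^{-1/2}\big)\ge1-2\alpha.$$
*Under the assumptions of Theorem 3, the same holds with $\mathcal P_q^0$ and the length $n^{q\gamma-1-\varepsilon}$.*

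**Remark 3.** The reduction behind Theorem 2 generates laws indexed by the second moment $\kappa$ of a random multiplier with mean one. Necessarily $\kappa\ge1$, whereas normal covariates correspond to $\kappa=0$. We show that the limiting acceptance probability of any test is an entire function of $\kappa$. Under (PC) it is constant on $[1,2]$, and hence also at zero. The ingredients are Le Cam's third lemma and the analyticity of power functions in exponential families. We are not aware of an earlier use of this argument in an average-case reduction.

## 5. Discussion

For uniform inference in the model of Section 2, coverage plays a computational role. Exhaustive search does not need it. In polynomial time, its order determines the admissible sparsity, subject to (PC) or (BPC).

The hard laws have weak links, of amplitude about $n^{-1/4}$ at the threshold. Our lower bounds do not apply if the nonzero singular values of $\Lambda(f)$ are assumed to be bounded away from zero. They show that some further assumption is needed to go beyond the exponent of Ma et al. (2019) in polynomial time. The thresholds are located only up to factors $n^{o(1)}$, and our estimators use $s$ and the model constants. We have not determined the best polynomial-time rate for $n^{1/(2q-1)}<s<n^{1/q}$.

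## Appendix

### A.1. Preliminary lemmas

As in Robins et al. (2009), we perturb the PS and the OR in the same direction. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Put
$$\psi=2^{-q/2}H_q,\qquad a(t)=\theta\psi(t)\chi(t/\log n).$$
For a unit vector $v$, define $P_{\theta,v}$ by $X\sim N(0,I)$ and
$$P_{\theta,v}(D=d,Y=y\mid X)=\tfrac14\{1+z\,a(v^\top X)\},\qquad z=d+y-1,\quad d,y\in\{0,1\}.\tag{A.1}$$

**Lemma 1.** *Let $0<\theta\le n^{-1/6}$ and let $v$ be $s$-sparse. For large $n$, $P_{\theta,v}\in\mathcal P_q^0$. Its ATE is $-\{c_q+o(1)\}\theta^2$, where $c_q=q!/2^{q+2}$, and does not depend on $v$.*

*Proof.* From (A.1),
$$\pi=\frac{2+a}4,\qquad\tau_1=\frac{1+a}{2+a},\qquad\tau_0=\frac1{2-a},\qquad\tau_1-\tau_0=-\frac{a^2}{4-a^2}.$$
The function $a$ and its derivatives of each fixed order tend to zero uniformly. This gives (A2) and (A3). It also gives the value of the ATE, because $E\psi^2=q!/2^q$.

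Each link is $g=F\circ a$ with $F'(0)=1/4$. Hence $4g'/\theta\to\psi'=q2^{-q/2}H_{q-1}$ in $L^2$ of the standard normal law. The left side of (A4) equals $(w^\top v)^2E(g'^2)$. Since $T_q=E(g'H_{q-1})v^{\otimes q}$,
$$\|\Lambda^\top w\|^2\ge(w^\top v)^2\{E(g'H_{q-1})\}^2.$$
Finally, $E(g'^2)/\{E(g'H_{q-1})\}^2\to1/(q-1)!<L$. ∎

**Lemma 2.** *Let $0<\rho_n=o(n^{-1/3})$, and let $v$ be a random $s$-sparse unit vector. Suppose that for each fixed $b>0$, with $\theta=b\rho_n^{1/2}$, the mixture $E_vP_{\theta,v}^n$ is indistinguishable from $P_0^n$. Then for every polynomial-time $\bar\tau$ and every $c>0$,*
$$\inf_{P\in\mathcal P_q^0}P(|\bar\tau-\tau|\le c\rho_n)\to0.$$
*Also, a polynomial-time interval with uniform asymptotic coverage $1-\alpha$ over $\mathcal P_q^0$ satisfies $\liminf_n P_0(|I_n|\ge c\rho_n)\ge1-2\alpha$.*

*Proof.* Fix an integer $J$, and choose $b_l$ with $c_qb_l^2=3lc$ for $l=1,\dots,J$. The events
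$$\mathcal E_l=\{|\bar\tau/\rho_n+3lc|<3c/2\}$$
are disjoint and can be checked in polynomial time. Under the $l$th alternative and for large $n$, Lemma 1 shows that $|\bar\tau-\tau|\le c\rho_n$ implies $\mathcal E_l$. Therefore
$$J\inf_PP(|\bar\tau-\tau|\le c\rho_n)\le\sum_lP_0(\mathcal E_l)+o(1)\le1+o(1).$$
Since $J$ is arbitrary, the first claim follows.

Under the first alternative, the left endpoint of $I_n$ is below $-c\rho_n$ with probability at least $1-\alpha-o(1)$. The same then holds under $P_0$. As $P_0\in\mathcal P_q^0$, the interval also contains zero with $P_0$-probability at least $1-\alpha-o(1)$. ∎

The next lemma collects known devices. Part (a) is a rejection kernel (Ma and Wu, 2015; Brennan et al., 2018), part (b) is Gaussian cloning (Brennan et al., 2018), and part (c) underlies the rotations of Brennan and Bresler (2020). The symbols $G$ and $G'$ denote fresh arrays of independent standard normals, and $\nu=1/(4\log n)$.

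**Lemma 3.** *The following operations take polynomial time.*

*(a) There is a randomized map that sends a fair bit to $N(0,1)$ and the bit one to $N(\nu,1)$, with total variation errors smaller than any power of $1/n$.*

*(b) If $W\sim N(\mu,I)$, then $(W\pm G)/\sqrt2$ are independent $N(\mu/\sqrt2,I)$ vectors.*

*(c) If $M=\Theta+G$ and $A$ is fixed with $\|A\|_{\rm op}\le1$, then $AM+(I-AA^\top)^{1/2}G'$ equals $A\Theta$ plus standard normal noise.*

*Proof.* Let $\varphi$ be the standard normal density, and let $f_1$ be the $N(\nu,1)$ density conditioned on $[-\log n,\log n]$. For large $n$ we have $f_1\le2\varphi$, so $f_0=2\varphi-f_1$ is a density. On input $j$, sample $f_j$ by rejection from $\varphi$, stopping after $n$ trials. This proves (a). Parts (b) and (c) follow by computing covariances. ∎

Write $H_{q-1}^2=\sum_{l=0}^{q-1}e_lH_{2l}$, and define
$$h^*=-\tfrac12\sum_{l=0}^{q-1}e_lH_{2l+1}.$$

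**Lemma 4.** *Let $h=\epsilon H_{q-1}+\epsilon^2h_2$ for a fixed polynomial $h_2$, and let $U\sim N(0,I)$. Then*
$$X=\{U+G+h(v^\top U)v\}/\sqrt2$$
*has density $\ell_\epsilon(v^\top x)$ relative to $N(0,I)$. Uniformly in $|t|\le\log n$ and $|\epsilon|\le n^{-1/6}$,*
$$\ell_\epsilon(t)=1+\epsilon\psi(t)+\epsilon^2\psi_2(t)+O(|\epsilon|^3\log^Cn),$$
*and $P(|v^\top X|>\log n)=o(1/n)$. If $h_2=h^*$, then $\psi_2=0$. If $q=2$ and $h_2=0$, then $\psi_2=H_4/8+H_2/4$.*

*Proof.* The component of $X$ orthogonal to $v$ is standard normal and independent of $v^\top X$. The pair $(v^\top U,\ v^\top G+h(v^\top U))$ has density $\exp\{h(u)u'-h(u)^2/2\}$ relative to the standard bivariate normal law. Thus
$$\ell_\epsilon(t)=E\exp\{h(u)u'-h(u)^2/2\},\qquad u=\frac{t+\zeta}{\sqrt2},\quad u'=\frac{t-\zeta}{\sqrt2},\quad\zeta\sim N(0,1).$$
The integrand has the second-order Taylor polynomial
$$1+\epsilon H_{q-1}(u)u'+\epsilon^2\{h_2(u)u'+H_{q-1}(u)^2H_2(u')/2\}.$$
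Its third derivative in $\epsilon$ is the integrand times a polynomial in $(\epsilon,t,\zeta)$. For $|\zeta|\le10\log n$, the integrand is at most $2$ when $n$ is large. Otherwise it is at most $e^{u'^2/2}\le e^{0.31\zeta^2}$. Integrating over $\zeta$ gives the stated remainder.

Comparing coefficients in
$$Ee^{xu-x^2/2+yu'-y^2/2}=e^{(x+y)t/\sqrt2-(x+y)^2/4}$$
yields $E\{H_i(u)H_j(u')\}=2^{-(i+j)/2}H_{i+j}(t)$. This gives the linear term and both formulas for $\psi_2$. Finally, for large $n$, $|v^\top X|\le\log n$ whenever $|v^\top U|$ and $|v^\top G|$ are at most $(\log n)/2$. ∎

*Generating a study.* Both reductions end in the same way. They start from a matrix $M=\Theta+G$ with at most $p$ columns. For $i\le n$, draw independent fair bits $D_i,Y_i$ and a standard normal vector $U_i$, and put $z_i=D_i+Y_i-1$. Build a matrix $A$ with $n$ rows from these variables and possibly further coins, independently of $M$. Apply Lemma 3(c), and call the resulting rows $U_i'$. Set $X_i=(U_i+U_i')/\sqrt2$, padded to length $p$ with independent standard normals. If $\|A\|_{\rm op}>1$, return arbitrary data.

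The following statements hold up to a total variation error of $P(\|A\|_{\rm op}>1)$. If $\Theta=0$, the output has law $P_0^n$. If row $i$ of $A\Theta$ is $h_i(v^\top U_i)v^\top$, where $h_i$ depends only on the $i$th bits and coins, then the observations are independent. Given the bits and coins, $X_i$ then has the law in Lemma 4 with $h=h_i$.

### A.2. Proof of Theorem 2

We may assume $\gamma\le1/2$. Choose $\delta>0$ with $\gamma-\delta>1/4$, and apply (PC) with $N=\lfloor n^{2\gamma}/4\rfloor$ and $k=\lfloor n^{\gamma-\delta}\rfloor$.

*Step 1: a Gaussian matrix.* We fill in the diagonal by the embedding device of Brennan et al. (2019). Add $3N$ vertices, with fair edges to all other vertices. Draw $J\sim{\rm Bin}(4N,1/2)$, so that $J\ge N$ with probability tending to one. Put loops on the original vertices and on $J-N$ new ones. Then permute all vertices uniformly.

Without a clique, the entries on and above the diagonal are within $o(1)$ of independent fair bits in total variation. With a clique, condition on its final position $S$. The off-diagonal entries outside $S\times S$ are fair and independent of the loops. The loop set is a uniform $J$-set containing $S$. Moreover,
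$$d_{\rm TV}\{{\rm Bin}(4N,1/2),\ k+{\rm Bin}(4N-k,1/2)\}=O(k/\sqrt N)\to0.$$
So, up to $o(1)$, the entries are one on $S\times S$ and independent fair bits elsewhere.

Apply Lemma 3(a) to each entry $(j,l)$ with $j\le l$. Split the result by Lemma 3(b) to fill positions $(j,l)$ and $(l,j)$, keeping one copy when $j=l$. Up to $o(1)$, this gives $M=G$ without a clique, and with a clique it gives
$$M=\lambda vv^\top+G,\qquad v=\mathbf 1_S/\sqrt k,\qquad\lambda=\nu k/\sqrt2.$$

*Step 2: a family of indistinguishable laws.* Fix $b>0$ and $\kappa\in[1,2]$, and let $\theta=bn^{-1/4}$. Independently for each $i$, set $\epsilon_i=\kappa\theta z_i$ with probability $1/\kappa$, and $\epsilon_i=0$ otherwise. Let row $i$ of $A$ be $\epsilon_iU_i^\top/\lambda$.

We use the following bound of Davidson and Szarek (2001). For $d\le n$, the singular values of a standard normal $n\times d$ matrix lie in
$$[\sqrt n-\sqrt d-x,\ \sqrt n+\sqrt d+x]\tag{A.2}$$
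with probability at least $1-2e^{-x^2/2}$. Since $4N\le n$, we get $\|A\|_{\rm op}\le6\theta\sqrt n/\lambda\to0$ with probability tending to one.

Generate a study as in Section A.1. Without a clique its law is within $o(1)$ of $P_0^n$. With a clique it is within $o(1)$ of $E_vQ_{\kappa,v}^n$. Here, with $t=v^\top x$, the density of $Q_{\kappa,v}$ relative to $P_0$ is
$$1+\kappa^{-1}\{\ell_{\kappa\theta z}(t)-1\}=1+\theta z\psi(t)+\kappa\theta^2z^2\psi_2(t)+O(\theta^3\log^Cn).\tag{A.3}$$
The expansion holds for $|t|\le\log n$, and $\psi_2=H_4/8+H_2/4$. By (PC),
$$E_vQ_{\kappa,v}^n\text{ is indistinguishable from }P_0^n\text{ for each }\kappa\in[1,2].\tag{A.4}$$

*Step 3: the likelihood ratio.* Let $\mathbb P_n$ and $\mathbb Q_{n,\kappa}$ be the joint laws of $v$ and the sample, when the sample comes from $P_{\theta,v}$ and $Q_{\kappa,v}$ respectively. Put $t_i=v^\top X_i$ and
$$\xi_i=\theta^2z_i^2\psi_2(t_i),\qquad w_i=\Big\{\frac{dQ_{\kappa,v}}{dP_{\theta,v}}(O_i)-1\Big\}1(|t_i|\le\log n).$$
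Under $\mathbb P_n$ the pairs $(\xi_i,w_i)$ are i.i.d., and $E(z_i^2\mid t_i)=1/2$. Thus $E\xi_i=0$ and $nE\xi_i^2=b^4E\psi_2^2/2=:\sigma^2$. Lyapunov's theorem gives
$$\Delta_n=\sum_i\xi_i\Rightarrow N(0,\sigma^2).$$

By (A.1), (A.3) and the normal tail bound, $E(w_i-\kappa\xi_i)^2=o(1/n)$. Also,
$$Ew_i=Q_{\kappa,v}(|t|\le\log n)-P_{\theta,v}(|t|\le\log n)=o(1/n).$$
It follows that $\sum w_i=\kappa\Delta_n+o_p(1)$, $\sum w_i^2=\kappa^2\sigma^2+o_p(1)$ and $\max|w_i|=o_p(1)$. With probability tending to one, all $|t_i|\le\log n$. Hence, under $\mathbb P_n$,
$$\log\frac{d\mathbb Q_{n,\kappa}}{d\mathbb P_n}=\kappa\Delta_n-\frac{\kappa^2\sigma^2}2+o_p(1).\tag{A.5}$$

*Step 4: analytic continuation.* Let $\Psi_n\in[0,1]$ be the acceptance probability of a polynomial-time test, given the sample. Every subsequence has a further subsequence along which $E_{P_0}\Psi_n\to\alpha_0$ and $(\Psi_n,\Delta_n)\Rightarrow(\Psi,\Delta)$ under $\mathbb P_n$. This choice does not involve $\kappa$.

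The likelihood ratios in (A.5) are nonnegative with mean one, and their weak limit also has mean one. They are therefore uniformly integrable. So for each $\kappa\in[1,2]$,
$$E_{\mathbb Q_{n,\kappa}}\Psi_n\to F(\kappa):=E\big\{\Psi e^{\kappa\Delta-\kappa^2\sigma^2/2}\big\}.$$
Since $\Psi$ is bounded and $\Delta$ is normal, $F$ is an entire function. By (A.4), $F=\alpha_0$ on $[1,2]$, and hence everywhere. In particular,
$$E_{\mathbb P_n}\Psi_n\to F(0)=\alpha_0.$$
The initial subsequence was arbitrary, so $E_vP_{\theta,v}^n$ is indistinguishable from $P_0^n$. Lemma 2 with $\rho_n=n^{-1/2}$ proves Theorem 2 and the first part of Corollary 2. ∎

### A.3. Proof of Theorem 3

Choose $0<\delta<\gamma$ with $(2q+8)\delta\le\varepsilon$. Apply (BPC) with
$$N=\lfloor n^{2\gamma}\rfloor,\qquad k=\lfloor n^{\gamma-\delta}\rfloor,\qquad R=n^{10},\qquad K=\lfloor n^{5-\delta}\rfloor.$$

*Step 1: Gaussian observations of higher moments.* This step is a higher-order version of the cloning and inner product construction of Bresler and Harbuzova (2025). Condition on the planted rows and on the set $S$ of planted columns. By Lemma 3(a) and (b), up to a total error $o(1)$, row $i$ yields two independent normal vectors $W_i,W_i'$ with identity covariance. Their mean is zero in unplanted rows. In planted rows it is $\mu v$, where $v=\mathbf 1_S/\sqrt k$ and $\mu=\nu\sqrt{k/2}$.

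Let $\Phi(u)$ be the vector of orthonormal polynomials $\prod_lH_{\beta_l}(u_l)/\sqrt{\beta_l!}$, indexed by multi-indices $\beta$ with $1\le|\beta|\le2q-1$. Form
$$M=2^{-1/2}\Big\{R^{-1/2}\sum_{i=1}^R\Phi(W_i)W_i'^\top+G\Big\}.$$
This matrix has $d\le CN^{2q}\le Cn^{8/3}$ entries. Let $\Theta$ be its mean, which is zero if nothing is planted. We claim that $M$ is within $o(1)$ of $\Theta+G$ in total variation.

For any measurable $f$ with values in $[0,1]$, the function $x\mapsto Ef\{(x+G)/\sqrt2\}$ has directional derivatives of orders up to three bounded by an absolute constant. Each unplanted summand has mean zero, identity covariance, and third moment of its norm at most $Cd^{3/2}$. Replace these summands one at a time by standard normal matrices. By Taylor's theorem, this changes $Ef(M)$ by at most $Cd^{3/2}R^{-1/2}$ in total. The entries of the planted summands have bounded variances. Replacing their centered parts by standard normal matrices therefore changes $Ef(M)$ by at most $C(Kd/R)^{1/2}$. Both bounds tend to zero, which proves the claim.

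Let $\Phi_j$ be $\Phi$ with all entries of degree other than $j$ set to zero. In a planted row, entry $\beta$ of $E\Phi(W_i)$ is $\mu^{|\beta|}v^\beta/\sqrt{\beta!}$. The generating function of the Hermite polynomials gives
$$\sum_{|\beta|=j}\frac{v^\beta}{\beta!}\prod_lH_{\beta_l}(u_l)=\frac{H_j(v^\top u)}{j!}.$$
Consequently, in the planted case and for large $n$,
$$\Phi_j(u)^\top\Theta=\lambda_jH_j(v^\top u)v^\top,\qquad\lambda_j=\frac{K\mu^{j+1}}{j!\sqrt{2R}}\ge n^{(j+1)\gamma/2-(q+2)\delta}.\tag{A.6}$$

*Step 2: the matrix $A$.* Put $\omega=1-q\gamma$. Since $\gamma\le1/(2q-1)$,
$$\omega\ge1/3,\qquad\omega\ge(q-1)\gamma,\qquad\omega\ge1/2-\gamma.\tag{A.7}$$
Let $\rho_n=n^{-\omega-(2q+8)\delta}$ and $\theta=b\rho_n^{1/2}$ for a fixed $b>0$. Take row $i$ of $A$ to be
$$\frac{\theta z_i}{\lambda_{q-1}}\Phi_{q-1}(U_i)^\top-\frac{\theta^2z_i^2}2\sum_{l=0}^{q-1}\frac{e_l}{\lambda_{2l+1}}\Phi_{2l+1}(U_i)^\top.$$

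To bound its norm, we use the matrix Chernoff inequality (Tropp, 2012). Consider independent positive semidefinite matrices of order at most $d$ and spectral norm at most $B_0$, whose expected sum has spectral norm at most $n$. For $x\ge en$, the spectral norm of their sum exceeds $x$ with probability at most $d(en/x)^{x/B_0}$.

Apply this to $\Phi_j(U_i)\Phi_j(U_i)^\top1(\|U_i\|_\infty\le\log n)$, with $B_0=CN^j\log^{2j}n$ and $x=e^2n+4B_0\log n$. With probability tending to one, all the indicators equal one. Then, by (A.6), the matrix with rows $\Phi_j(U_i)^\top/\lambda_j$ has spectral norm at most
$$n^{(q+3)\delta}\max\big\{n^{1/2-(j+1)\gamma/2},\ n^{(j-1)\gamma/2}\big\}$$
with probability tending to one. By (A.7), the maximum equals $n^{\omega/2}$ for $j=q-1$, and is at most $n^\omega$ for all $1\le j\le2q-1$. The choice of $\theta$ now gives $\|A\|_{\rm op}=o_p(1)$.

*Step 3: the generated study.* Without planting, its law is within $o(1)$ of $P_0^n$. With planting, (A.6) shows that row $i$ of $A\Theta$ is $h_i(v^\top U_i)v^\top$, where
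$$h_i=\theta z_iH_{q-1}+\theta^2z_i^2h^*.$$
Up to $o(1)$, the observations are therefore i.i.d. given $v$. By Lemma 4, their density relative to $P_0$ is $1+\theta z\psi(t)+O(\theta^3\log^Cn)$ on $|t|\le\log n$. The complement has probability $o(1/n)$ under this law and under $P_{\theta,v}$. The squared Hellinger distance between the two laws is thus
$$O(\theta^6\log^Cn)+o(1/n)=o(1/n),$$
because $3\omega\ge1$. Hence the study is within $o(1)$ of $E_vP_{\theta,v}^n$ in total variation.

By (BPC), Lemma 2 applies. Since $\rho_n\ge n^{q\gamma-1-\varepsilon}$, Theorem 3 and the second part of Corollary 2 follow.

For Corollary 1, choose $q\ge2$ with $2/(2q-1)\le\gamma$. Since $p\ge s$, Theorem 3 applies with the exponent $1/(2q-1)$. It remains to note that $q/(2q-1)-1>-1/2$. ∎

### A.4. Proof of Theorem 1

We argue along an arbitrary sequence of laws in the relevant class, which gives uniformity. Let $f$ be one of $\pi,\tau_0,\tau_1$, and let $V$ be its response. Put $f^*=E(V\mid X)$, conditioning on $\widehat\pi$ for the outcome fits. The three functions $f^*$ are $\pi$, $\tau_0(1-\pi)/(1-\widehat\pi)$ and $\tau_1\pi/\widehat\pi$. Each depends on at most $3r$ linear combinations of at most $3s$ coordinates. For part (i), we first show that
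$$\|\widehat f-f\|_2=O_p\big(\|f^*-f\|_2+\sqrt{s^q\log n/n}+\eta_n\big),\tag{A.8}$$
where $\eta_n^2=n^{-2m/(2m+r)}\log^{r+1}n=o(n^{-1/2})$.

*Step 1: the moments.* Whitening $X$ and applying Bessel's inequality to the Hermite polynomials gives
$$\|T_j(f_1)\|\le C\|f_1\|_2\quad\text{for every square integrable }f_1.\tag{A.9}$$
Also, $Ef^*(X+\Sigma u)=E(Ve^{u^\top X})/Ee^{u^\top X}$. So the population version of $\widehat\Gamma_j$ is $\Sigma^{\otimes j}T_j(f^*)$. We can write $T_j(f^*)=B_*^{\otimes j}\Xi$, where $B_*$ has at most $3r$ orthonormal columns and at most $3s$ nonzero rows, and $\|\Xi\|\le C$.

Each entry of $\widehat\Gamma_j$ is a fixed polynomial in sample means of products of at most $q$ coordinates, possibly multiplied by $V$. Each entry of $\widehat\Sigma B_*$ is a sample mean of products of two normal variables. There are polynomially many such means, and their summands have bounded variances. Truncate the normal variables at $\log n$ and apply Bernstein's inequality. With probability tending to one, all the means are within $C\sqrt{\log n/n}$ of their expectations. Since $\widehat\Sigma^{\otimes j}T_j(f^*)=(\widehat\Sigma B_*)^{\otimes j}\Xi$, the tensor $T_j(f^*)$ is then feasible in (1).

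Let $\Delta=\widehat T_j-T_j(f^*)$, let $\mathcal S$ be the support of $T_j(f^*)$, and put $d_0=(3s)^q\ge|\mathcal S|$. Minimality in (1) gives $\|\Delta_{\mathcal S^c}\|_1\le\|\Delta_{\mathcal S}\|_1\le\sqrt{d_0}\|\Delta\|$.

Fix a large integer $J$. Since $d_0\log p=o(n)$, (A.2) and a union bound show that, with probability tending to one, all principal submatrices of $\widehat\Sigma$ of order at most $q(J+1)d_0$ have eigenvalues in $[1/(2L),2L]$. The principal submatrices of $\widehat\Sigma^{\otimes j}$ of order at most $(J+1)d_0$ then have eigenvalues in $[(2L)^{-j},(2L)^j]$.

As in Bickel et al. (2009), cut $\mathcal S^c$ into blocks of size $Jd_0$, in decreasing order of $|\Delta|$. The norms of all blocks after the first sum to at most $\|\Delta\|/\sqrt J$. Therefore
$$\|(\widehat\Sigma^{\otimes j})^{1/2}\Delta\|\ge\big\{(2L)^{-j/2}(1-J^{-1/2})-(2L)^{j/2}J^{-1/2}\big\}\|\Delta\|\ge\|\Delta\|/C.$$
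On the other hand, feasibility gives
$$\langle\Delta,\widehat\Sigma^{\otimes j}\Delta\rangle\le4C_0\sqrt{d_0\log n/n}\,\|\Delta\|.$$
Combining these bounds with (A.9), we obtain, with probability tending to one,
$$\mathcal D:=\|\widehat\Lambda-\Lambda(f)\|\le C\big(\sqrt{s^q\log n/n}+\|f^*-f\|_2\big).$$

*Step 2: the index space.* The matrix $\Lambda(f)$ has rank at most $r$ and at most $s$ nonzero rows. The row-truncated version of $\widehat\Lambda$ is its best approximation with $s$ nonzero rows, so it lies within $2\mathcal D$ of $\Lambda(f)$. Let $\Pi=I-\widehat B\widehat B^\top$. The Eckart–Young theorem and the triangle inequality give $\|\Pi\Lambda(f)\|\le4\mathcal D$.

Hold $\widehat B$ fixed. Given $\widehat B^\top X$, a new $X$ is normal with covariance at most $L\Pi$. Let $\bar f=E\{f(X)\mid\widehat B^\top X\}$. Apply the Gaussian Poincaré inequality, and then sum (A4) over an orthonormal basis of the range of $\Pi$. This yields
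$$\|f-\bar f\|_2^2\le LE\|\Pi\nabla f(X)\|^2\le L^2\|\Pi\Lambda(f)\|^2\le16L^2\mathcal D^2.$$
No singular value gap has been used.

*Step 3: the link.* We use Theorem 11.3 of Györfi et al. (2002). For a bounded response, it bounds the mean squared $L^2$ error of truncated least squares over a linear space of dimension $d$. The bound is $Cd\log n/n$ plus eight times the squared approximation error.

Here $d\le Cn^{r/(2m+r)}\log^rn$. As a function of $\widehat B^\top X$, $\bar f$ is an average of translates of $g$, composed with a linear map of norm at most $L^2$. Its derivatives up to order $m$ are thus bounded. By Taylor's theorem and the normal tail bound, its squared approximation error is $O(n^{-2m/(2m+r)})$. The regression of $V$ on $\widehat B^\top X$ is within $\|f^*-f\|_2$ of $\bar f$. Hence, conditionally on the other subsamples,
$$E\|\widehat f-f\|_2^2\le C\big(\eta_n^2+\|f^*-f\|_2^2+\|f-\bar f\|_2^2\big).\tag{A.10}$$
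This proves (A.8).

For part (ii), the net has at most $p^s(Cn)^{rs}$ members. Bound (A.10) holds for each of them, and one has $\|f-\bar f\|_2\le C/n$ because $g$ is Lipschitz. By Theorem 7.1 of Györfi et al. (2002), hold-out selection among $J$ bounded fits has mean squared error for $f^*$ at most twice that of the best fit, plus $C(1+\log J)/n$. So (A.8) holds with $s$ in place of $s^q$, without (A4).

*Step 4: the ATE.* For the PS we have $f^*=f$. For the two ORs we have $\|f^*-f\|_2\le L\|\widehat\pi-\pi\|_2$. By (A.8), all three errors are $O_p(\delta_n)$. Here $\delta_n=\eta_n+\sqrt{s^q\log n/n}\to0$ in part (i), with $s$ replacing $s^q$ in part (ii).

Let $\widehat\phi$ be $\phi$ with the estimates inserted. Given the training half,
$$E(\widehat\phi-\phi)=E\Big[(\widehat\pi-\pi)\Big\{\frac{\widehat\tau_1-\tau_1}{\widehat\pi}+\frac{\widehat\tau_0-\tau_0}{1-\widehat\pi}\Big\}\Big]=O_p(\delta_n^2),$$
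and $E(\widehat\phi-\phi)^2=O_p(\delta_n^2)$. By Chebyshev's inequality, the average of $\widehat\phi-\phi$ over the other half is $O_p(\delta_n^2+\delta_nn^{-1/2})$. Adding the two halves proves both parts. ∎
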